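# Near-optimal linear extension from arbitrary data-sets on a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to extend a function from a finite training set to a compact manifold is to choose the interpolant $g$ that minimizes $\|(I-\Delta)^{r/2}g\|_\infty$. Chui and Mhaskar observed that, for quasi-uniform data, a linear formula solves this nonlinear problem up to a constant factor. We prove that a linear formula does so for every finite set and every real $r>0$, with a factor depending only on the manifold and $r$. The interpolant can be taken to be a diffusion polynomial with a Jackson-type error estimate. When $r$ is not an even integer, we also evaluate the minimum, up to constants, in terms of a wavelet-like expansion. The result depends on the exact form of the operator. It fails for arbitrarily small perturbations of the eigenvalues on the circle, and of the bi-Laplacian on the three-dimensional torus.

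## 1. Introduction

In missing data recovery and prediction, a function $f$ is known on a finite subset $\mathcal C$ of a manifold $\mathbb X$ and must be extended to all of $\mathbb X$. One rarely controls $\mathcal C$. It may have clusters and gaps of many sizes, or lie close to curves and surfaces. A common regularization selects the smoothest interpolant, which leads to the quantity

$$\|f\|_{\mathcal C}:=\inf\{\|(I-\Delta)^{r/2}g\|_\infty:\ g=f\text{ on }\mathcal C\}.\tag{1.1}$$

This optimization must be repeated for each $f$. Chui and Mhaskar [4, Section 4] observed that their blending operator, which is linear and can be pre-computed, attains (1.1) up to a constant factor. They assume that the mesh norm of $\mathcal C$ is comparable to its minimal separation. We ask whether a near-optimal linear formula exists without any assumption on $\mathcal C$, and prove that it does.

In one variable, the corresponding problem for an ordinary derivative goes back to Favard [5] and de Boor [1]. Novikov [12] studied minimal $L^p$ norms of the Laplacian for lattice data. For arbitrary data on a manifold, Chandrasekaran, Gorman and Mhaskar [3] obtained interpolating diffusion polynomials of controlled norm, using a minimization that is nonlinear for the uniform norm.

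Linear extension operators for arbitrary sets were constructed by Fefferman [7] for Hölder classes, by Fefferman, Israel and Luli [8] for Sobolev spaces with $p$ exceeding the dimension, and by Yang, Yuan and Zhao [14] for $\dot W^{2,p}(\mathbb R^2)$, $1<p<2$. For $1<p<\infty$ and integer $r$, singular integral estimates identify the $L^p$ version of (1.1) with a Sobolev extension problem. These estimates fail for $p=\infty$. We know of no earlier solution of our problem in dimension two or more, even for $r=2$.

The idea is to extend first in a Hölder–Zygmund class. Then $(I-\Delta)^{r/2}g$ may drift by a bounded amount at every scale, and we cancel the drift with functions that vanish on $\mathcal C$. If $r$ is not an even integer, the kernel of the operator has one sign off the diagonal, and bumps placed in the gaps of $\mathcal C$ give a stable feedback. If $r$ is even, such bumps have no effect at a distance, and we use an algebraic property of powers of the Laplacian instead.

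For integer $r$, we adapt Fefferman's induction on sets of multi-indices [6], in the form used in [8]. Our selection lemma follows the methods of Brudnyi and Shvartsman [2], who treated the Zygmund class of order one, and of Fefferman and Shvartsman [9].

Theorem 4.1 is the extension theorem, and Theorem 4.2 is its version for diffusion polynomials. Theorem 4.3 evaluates (1.1). Theorem 4.4 gives a counterexample for a perturbed operator in each of the two regimes. We work on smooth manifolds, and make no claim for the general quasi-metric measure spaces of [4].

## 2. Preliminaries

We introduce the smoothness classes in Section 2.1, the quantities attached to a data-set in Section 2.2, and the notation used in coordinate charts in Section 2.3.

### 2.1. Function spaces and operators

Let $\mathbb X$ be a compact, connected, smooth Riemannian manifold of dimension $q$ without boundary. Its distance, volume and balls are denoted by $\rho$, $\mu$ and $\mathbb B(x,t)$. Let $\Delta\phi_k=-\ell_k^2\phi_k$ be the eigen-decomposition of the Laplace–Beltrami operator. Write $\Pi_N=\operatorname{span}\{\phi_k:\ell_k\le N\}$, and let $E_N(f)$ be the uniform distance from $f$ to $\Pi_N$.

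Fix $r>0$, and set $\mathcal D=(I-\Delta)^{r/2}$; this is the operator called $\Delta^r$ in [4]. The space $W^r$ is defined by the norm $\|g\|_W=\|\mathcal Dg\|_\infty$.

The Hölder–Zygmund class $\Lambda^s$ is defined in charts. For noninteger $s$ it is the usual Hölder class. For an integer $s$, it consists of the $C^{s-1}$ functions whose derivatives $G$ of order $s-1$ satisfy $|G(x+y)-2G(x)+G(x-y)|\le c|y|$. We abbreviate the norm of $\Lambda^r$ by $\|\cdot\|_\Lambda$.

Fix a smooth even function $h$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put

$$\sigma_N=h(\sqrt{-\Delta}/N),\qquad S_n=\sigma_{2^n}\mathcal D.$$

**Constant convention.** *The constants $c,c_1,\dots$, and those implied by $O(\cdot)$ and $\sim$, depend only on $\mathbb X$, $r$ and other fixed parameters. They never depend on the data-set, the function or the scale.*

A smooth function $G$ is *regular at scale $t$* if $|\nabla^jG|\le ct^{-j}$ for $0\le j\le r+2$.

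### 2.2. Data-sets

For a nonempty finite $\mathcal C\subset\mathbb X$, let $d(y)=\rho(y,\mathcal C)$. The mesh norm is $\delta=\max d$, and $\eta$ is the least distance between distinct points of $\mathcal C$. A function is *null* if it vanishes on $\mathcal C$.

With $\Omega_n=\{2^{-n-1}<d\le2^{-n}\}$, the dyadic pieces of the Marcinkiewicz integral (cf. [13, Chapter I]) are

$$\mathfrak m_n(x)=\int_{\Omega_n}\frac{d(y)^r}{\rho(x,y)^{q+r}}\,d\mu(y),\qquad x\in\mathcal C.$$

We define

$$\|F\|_*=\|F\|_\Lambda+\sup_{x\in\mathcal C,\ 0\le n<N}\frac{|S_NF(x)-S_nF(x)|}{1+\sum_{j=n}^{N-1}\mathfrak m_j(x)}.$$

### 2.3. Notation in a chart

Here $r=m$ is an integer. On $\mathbb R^q$ we use the maximum norm, so that $B(x,t)$ is an open cube. We consider two kinds of operator $A$:

- $A=0$.
- $m=2k$ and $A=\sum_{|\gamma|=m}a_\gamma(x)\partial^\gamma$, where $\sum a_\gamma(x)\xi^\gamma=(\sum g^{ij}(x)\xi_i\xi_j)^k$. The matrix $(g^{ij})$ is smooth, bounded, Lipschitz and uniformly positive definite.

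Constants depend on $A$ only through these bounds. Let $A_x$ be the operator with coefficients frozen at $x$. The space $X$ is defined by the norm

$$\|F\|=\|F\|_\Lambda+\|AF\|_\infty,$$

and $X(B)$ consists of its elements with compact support in $B$.

The letter $z$ denotes a pair $(x,t)$ with $0<t\le1$. A convenient form of the hyperbolic distance is

$$\mathsf d((x,t),(y,s))=\log\frac{(|x-y|+\max(t,s))^2}{ts}.$$

A *bump at $z$* is a function regular at scale $t$ and supported in $B(x,ct)$. Fix a smooth $\theta$ supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$, and put $\theta_z=\theta((\cdot-x)/t)$.

For a polynomial $P$ of degree at most $m$, let $|P|$ be its largest coefficient in modulus, $P^\top$ its homogeneous part of degree $m$, and

$$|P|_z=\max_\gamma t^{|\gamma|-m}|\partial^\gamma P(x)|.$$

Let $J_x^jF$ be the Taylor polynomial of degree $j$ at $x$. With an even mollifier $\varphi_t$ supported in $B(0,t)$, set

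$$D_zF(y)=\sum_{|\gamma|=m}\partial^\gamma(F*\varphi_t)(x)\frac{y^\gamma}{\gamma!},\qquad J_zF=J_x^{m-1}F+(D_zF)(\cdot-x).$$

## 3. Background

### 3.1. Localized operators

The operators $\sigma_N$ are uniformly bounded on $L^\infty$. For every $S>0$, the kernel of $S_{n+1}-S_n$ is bounded by

$$c(S)\,2^{n(q+r)}(1+2^n\rho(x,y))^{-S}\tag{3.1}$$

[4, Theorem 3.2]. We also use Bernstein's inequality $\|\nabla^jP\|_\infty\le cN^j\|P\|_\infty$ on $\Pi_N$, and the equivalence

$$\|F\|_{\Lambda^s}\sim\|F\|_\infty+\sup_{N\ge1}N^s\|F-\sigma_NF\|_\infty$$

(see [10]). The following consequences of localization are standard:

$$\begin{gathered}
\|S_nF\|_\infty\le c2^{nr}\|F\|_\infty,\qquad
\|(S_{n+1}-S_n)F\|_\infty\le c2^{n(r-s)}\|F\|_{\Lambda^s},\\
|S_nF(x)-S_nF(y)|\le c2^n\rho(x,y)\|F\|_\Lambda,\\
\|F\|_\Lambda\le c\|F\|_W,\qquad \|F\|_W\sim\sup_n\|S_nF\|_\infty.
\end{gathered}\tag{3.2}$$

On $\mathbb X$ or on $\mathbb R^q$, if each $G_n$ is regular at scale $2^{-n}$, then

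$$\Big\|\sum_{n\ge0}2^{-nr}G_n\Big\|_\Lambda\le c,\qquad
\Big\|\sum_{n\le N}2^{-nr}G_n\Big\|_{\Lambda^{r+1}}\le c2^N.\tag{3.3}$$

Suppose $r$ is not an even integer, and let $\varsigma$ be the sign of $\Gamma(-r/2)$. If $\psi$ is smooth and vanishes near $x$, analytic continuation from $r<0$ gives

$$\mathcal D\psi(x)=\frac1{\Gamma(-r/2)}\int_0^\infty e^{-t}(e^{t\Delta}\psi)(x)\,t^{-1-r/2}\,dt.$$

For $\psi\ge0$, the two-sided Gaussian bounds on the heat kernel [11] therefore yield

$$\varsigma\,\mathcal D\psi(x)\sim\int_{\mathbb X}\psi(y)\rho(x,y)^{-q-r}\,d\mu(y).\tag{3.4}$$

### 3.2. Hölder–Zygmund classes

**Theorem 3.1** (Fefferman [7]). *Let $r$ be a noninteger and $\mathcal C\subset\mathbb R^q$. There is a linear extension operator from the restrictions of $\Lambda^r(\mathbb R^q)$ to $\mathcal C$, with the quotient norm, into $\Lambda^r(\mathbb R^q)$. Its norm is bounded in terms of $r$ and $q$.*

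For integer $r=m$ we need the following elementary facts.

**Proposition 3.1.** *Let $\|F\|\le1$, let $z=(x,t)$, and let $\vartheta$ be a bump at $z$.*

*(a) The derivatives of $F$ of order less than $m$ are Hölder continuous of order $1/2$, with constant $c$. Moreover,*

$$|D_zF|\le c\log(2/t),\quad |D_zF-D_{z'}F|\le c(1+\mathsf d(z,z')),\quad |A_xD_zF|\le c.$$

*(b) For $|\gamma|<m$, we have $|\partial^\gamma(F-J_zF)|\le ct^{m-|\gamma|}$ on $B(x,ct)$. Also, $\|\vartheta(F-J_zF)\|\le c$ and $\|\vartheta P\|\le c|P|_z$.*

*(c) If $F$ is supported in $B(x,ct)$, then $|\partial^\gamma F|\le ct^{m-|\gamma|}$ for $|\gamma|<m$, and $|J_zF|_z+\|\vartheta F\|\le c$.*

*(d) If the supports of finitely many $F_j$ have bounded overlap, then $\|\sum F_j\|\le c\max\|F_j\|$.*

*Proof.* For $G\in\Lambda^1$ of norm one, $|G-G*\varphi_t|\le ct$ and $|\nabla^2(G*\varphi_t)|\le c/t$. Applied to $\nabla^{m-1}F$, these give the classical assertions of (a) and (b) that do not involve $A$ (cf. [13, Chapter V]). Next,

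$$A_xD_zF-(AF)*\varphi_t(x)=\sum_\gamma\langle\partial^\gamma F,(a_\gamma(x)-a_\gamma)\varphi_t(x-\cdot)\rangle=O(1),$$

by one integration by parts. Hence $AJ_zF=O(1+t\log(2/t))$ on $B(x,ct)$, and Leibniz's rule completes (b). For (c), apply (b) at a nearby pair $z'$ with $J_{z'}F=0$. Part (d) holds because a second difference involves only three points. ∎

## 4. Main results

**Theorem 4.1.** *Let $r>0$. For every finite $\mathcal C\subset\mathbb X$ there is a linear operator $T:\mathbb R^{\mathcal C}\to W^r$ such that*

$$Tf=f\text{ on }\mathcal C,\qquad \|\mathcal DTf\|_\infty\le c\|f\|_{\mathcal C},$$

*where $c$ depends only on $\mathbb X$ and $r$. The same holds for every closed set $\mathcal C$, with $T$ defined on the restrictions of $W^r$.*

By duality, if $\mathsf G$ is the kernel of $\mathcal D^{-1}$, the spline space $\operatorname{span}\{\mathsf G(x,\cdot):x\in\mathcal C\}$ is the range of a projection on $L^1$ whose norm is bounded independently of the finite set of centers.

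The next theorem removes the quasi-uniformity assumption from the optimality property in [4].

**Theorem 4.2.** *Let $\mathcal C$ be finite, with at least two points. There is a linear operator $\mathcal I:\mathbb R^{\mathcal C}\to\Pi_{c_2/\eta}$ such that $\mathcal If=f$ on $\mathcal C$ and $\|\mathcal D\mathcal If\|_\infty\le c\|f\|_{\mathcal C}$. For $f\in W^r$,*

$$\delta^{-r}\|f-\mathcal If\|_\infty+\|\mathcal D(f-\mathcal If)\|_\infty\le cE_{c_1/\delta}(\mathcal Df).$$

When $\mathcal D$ is nonlocal, any Hölder–Zygmund extension can be corrected.

**Theorem 4.3.** *Suppose $r$ is not an even integer, and let $\mathcal C$ be finite and nonempty. There is a linear operator $\mathcal R:\Lambda^r\to W^r$ with $\mathcal RF=F$ on $\mathcal C$ and $\|\mathcal RF\|_W\le c\|F\|_*$. Moreover,*

$$\|F\|_*\sim\|F\|_\Lambda+\|F\|_{\mathcal C}.$$

In particular, (1.1) is comparable to $\|F\|_*$ for any extension $F$ of nearly minimal $\Lambda^r$ norm.

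Finally, ellipticity and localized kernels are not sufficient for Theorem 4.1.

**Theorem 4.4.** *Let $0<\epsilon<1$, and let $\mathcal L$ be either of the following operators:*

*(a) the Fourier multiplier $1+k^2(1+\epsilon\cos\log|k|)$ on the circle, with value $1$ at $k=0$;*

*(b) the elliptic operator $I+\Delta^2+\epsilon(\partial_1^3-3\partial_1\partial_2^2)\partial_3$ on the three-dimensional torus.*

*If $\mathcal D$ is replaced by $\mathcal L$, also in (1.1), then no constant $c$ makes Theorem 4.1 valid for all finite sets.*

## 5. Proofs of the main results

We begin by showing that a null function can drift only near the gaps of $\mathcal C$.

**Lemma 5.1.** *If $u\in\Lambda^r$ is null, then $\|u\|_\infty\le c\delta^r\|u\|_\Lambda$ and $\|u\|_*\le c\|u\|_\Lambda$.*

*Proof.* Let $\|u\|_\Lambda=1$ and $l=\lfloor r\rfloor+1$. Call $y$ *$t$-rich* if $d\le c_0t$ on $\mathbb B(y,t)$, where $c_0$ is a small constant. We claim that then

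$$|u(x)|\le ct^r(1+\rho(x,y)/t)^l,\qquad x\in\mathbb X.\tag{5.1}$$

It suffices to consider small $t$ and points in a normal chart at $y$. The Taylor polynomial $P$ of degree $l-1$ of $\sigma_{1/t}u$ differs from $u$ by at most the right side of (5.1). Thus $|P|\le ct^r$ on $\mathcal C\cap\mathbb B(y,2t)$. For small $c_0$, Markov's inequality extends this bound to the ball, and (5.1) follows. Taking $t=\delta/c_0$ proves the first assertion.

Fix $x\in\mathcal C$ and $j\ge0$, and let $d\nu(y)=2^{jq}(1+2^j\rho(x,y))^{-q-r-1}d\mu(y)$. We show that

$$|(S_{j+1}-S_j)u(x)|\le c\int\min(1,2^jd(y))^r\,d\nu(y).\tag{5.2}$$

If $x$ is not $2^{-j}$-rich, the integral is bounded below, and (3.2) suffices. Otherwise, let $t(y)$ be the largest dyadic $t\le2^{-j}$ for which $y$ is not $t$-rich, or $0$ if there is none. Apply (5.1) centered at $x$ when $t(y)=2^{-j}$, and centered at $y$ otherwise. This gives

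$$|u(y)|\le c\,t(y)^r(1+2^j\rho(x,y))^l.$$

If $y$ is not $t$-rich, then $\{d>c_0t/2\}$ occupies a fixed fraction of $\mathbb B(y,2t)$. By Fubini's theorem, the set of such $y$ has $\nu$-measure at most $c\nu\{d>c_0t/2\}$. Summing over dyadic $t\le2^{-j}$, we obtain

$$\int t(y)^r\,d\nu\le c\int\min(2^{-j},d(y))^r\,d\nu.$$

Now (3.1) gives (5.2).

Sum (5.2) over $n\le j<N$. Points with $d(y)\le2^{-N}$ contribute at most $c\sum_j2^{(j-N)r}\le c$. Points with $d(y)>2^{-n}$ have $\rho(x,y)>2^{-n}$, and contribute at most $c\sum_j2^{(n-j)(r+1)}\le c$. The remaining points contribute at most $c\sum_{j=n}^{N-1}\mathfrak m_j(x)$, since

$$\sum_j2^{j(q+r)}(1+2^j\rho)^{-q-r-1}\le c\rho^{-q-r}.\qquad∎$$

*Proof of Theorem 4.3.* If $g\in W^r$ agrees with $F$ on $\mathcal C$, then (3.2) and Lemma 5.1 give

$$\|F\|_*\le\|g\|_*+\|F-g\|_*\le c(\|g\|_W+\|F\|_\Lambda).$$

It remains to construct $\mathcal R$. Let $\|F\|_*=1$.

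Choose $\chi_n$ regular at scale $2^{-n}$, equal to $1$ on $\mathcal C$ and to $0$ where $d\ge2^{-n}$. Put

$$G_0=\chi_0\sigma_1F+\sum_{n\ge1}\chi_n(\sigma_{2^n}-\sigma_{2^{n-1}})F.$$

Then $G_0-F$ is null, so $\|G_0\|_*\le c$ by (3.3) and Lemma 5.1.

Let $Y_n$ be a maximal $2^{-n-3}$-separated subset of $\Omega_n$. For $y\in Y_n$, let $y^*$ be a nearest point of $\mathcal C$. Choose $\psi_y\ge0$ regular at scale $2^{-n}$, equal to $1$ on $\mathbb B(y,2^{-n-3})$ and supported in $\mathbb B(y,2^{-n-2})$. Write $e_n(x,y)=(1+2^n\rho(x,y))^{-q-r}$. For $x\in\mathcal C$, (3.4) shows that

$$k_y(x):=\varsigma2^{-nr}\mathcal D\psi_y(x)\sim e_n(x,y).$$

The sum $M_n(x)=\sum_{y\in Y_n}k_y(x)$ satisfies $\mathfrak m_n(x)\le cM_n(x)$ and $M_n(x)\le c$.

With a large constant $L$ to be chosen, define recursively

$$U_n=S_nG_n,\qquad G_{n+1}=G_n-\frac{\varsigma2^{-nr}}L\sum_{y\in Y_n}U_n(y^*)\psi_y.\tag{5.3}$$

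We prove by induction that $|U_n|\le L^2$ on $\mathcal C$. During the induction, constants are independent of $L$. We have $|U_0|\le c\le L^2/2$. Suppose the bound holds for $n<N$. Then (3.3) and Lemma 5.1 give $\|G_n\|_*\le cL$ for $n\le N$.

Let $x\in\mathcal C$, $n\le N$ and $y\in Y_n$. Let $i$ be the largest integer in $[0,n]$ with $2^{-i}\ge\rho(x,y)$, or $0$ if there is none. Comparing $S_nG_n$ with $S_iG_n$ at $x$ and at $y^*$, and using (3.2), we obtain

$$|U_n(y^*)-U_n(x)|\le cL\Big(1+\sum_{j=i}^{n-1}\big(M_j(x)+M_j(y^*)\big)\Big).$$

For the indices $j$ in this sum, $\rho(x,y)>2^{-j-1}$, and hence $k_y(x)\le c2^{(j-n)(q+r)}e_j(x,y)$. The separation of $Y_n$ gives

$$\sum_{y\in Y_n}e_j(x,y)\le c2^{(n-j)q},\qquad
\sum_{y\in Y_n}e_j(x,y)e_j(y,y')\le c2^{(n-j)q}e_j(x,y').$$

Since $M_j(y^*)\le c\sum_{y'\in Y_j}e_j(y,y')$, it follows that

$$\sum_{y\in Y_n}k_y(x)|U_n(y^*)-U_n(x)|\le cL\sum_{j\le n}2^{(j-n)r}M_j(x).\tag{5.4}$$

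By (3.2) and (3.3), $\|(\mathcal D-S_n)(G_0-G_n)\|_\infty\le cL$ for $n\le N$. Write $\Sigma=\sum_{j=n}^{N-1}M_j(x)$. Then (5.3) and (5.4) yield

$$\begin{aligned}U_N(x)-U_n(x)&=(S_N-S_n)G_0(x)-\frac1L\sum_{j=n}^{N-1}\sum_{y\in Y_j}k_y(x)U_j(y^*)+O(L)\\
&=-\frac1L\sum_{j=n}^{N-1}M_j(x)U_j(x)+O(L+\Sigma).\end{aligned}$$

Suppose $U_N(x)>L^2$, and take the last $n<N$ with $U_n(x)\le L^2/2$. The term $j=n$ contributes $O(L)$, so

$$L^2/2<-(L/2)\Sigma+c(L+\Sigma).$$

This is impossible for large $L$. The case $U_N(x)<-L^2$ is symmetric. The induction is complete, and we fix $L$.

Set $\mathcal RF=G=\lim G_n$. It is linear in $F$ and agrees with $F$ on $\mathcal C$. Since $\|G-G_n\|_\infty\le c2^{-nr}$, (3.2) gives

$$|S_nG(y)|\le c(1+2^nd(y)),\qquad y\in\mathbb X.$$

For $y\notin\mathcal C$, let $j\ge0$ be least with $2^{2-j}\le d(y)$. Then $|S_nG(y)|\le c$ for $n\le j$.

We have $G=\sum_i2^{-ir}g_i$, where $g_i$ is regular at scale $2^{-i}$ and vanishes where $d\ge2^{1-i}$. The sum over $i<j$ has $\Lambda^{r+1}$ norm at most $c2^j$. The sum over $i\ge j$ is $O(2^{-jr})$ and vanishes on $\mathbb B(y,d(y)/2)$. Hence (3.1) and (3.2) give $|(S_{n+1}-S_n)G(y)|\le c2^{j-n}$ for $n\ge j$. Thus $\sup_n\|S_nG\|_\infty\le c$, as required. ∎

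For integer $r$, we need two selection lemmas and an algebraic lemma.

**Lemma 5.2.** *Let $p$ be a seminorm on a product $Y\times U$ of vector spaces, with $\dim U=n$. There is a linear map $\xi:Y\to U$ such that $p(f,\xi(f))\le(n+1)\inf_{u\in U}p(f,u)$.*

*Proof.* After passing to a complement of its null space, we may assume that $p(0,\cdot)$ is a norm. An Auerbach basis and the Hahn–Banach theorem give a projection $\mathsf P$ onto $\{0\}\times U$ of norm at most $n$. Put $(f,\xi(f))=(I-\mathsf P)(f,0)$. ∎

**Lemma 5.3.** *Let $\mathcal T$ be a finite set of pairs at mutual $\mathsf d$-distances at least $\log2$, and let $U$ be an $n$-dimensional Euclidean space. For $z\in\mathcal T$, let $p_z$ be a seminorm on $Y\times U$ such that $p_z(0,\cdot)$ is a norm. For $u:\mathcal T\to U$, put*

$$N(f,u)=\operatorname{Lip}_{\mathsf d}(u)+\max_zp_z(f,u(z)).$$

*There is a linear map $f\mapsto u_f$ with $N(f,u_f)\le c(n,q)\inf_uN(f,u)$.*

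*Proof.* We use induction on $n$, the case $n=0$ being trivial. Define

$$\hat p_z(f,\xi)=\inf\{N(f,u):u(z)=\xi\},\qquad
\varrho(z)=\max\{|u(z)|:N(0,u)\le1\}.$$

Then $\hat p_z\ge p_z$, the function $\varrho$ is positive and $1$-Lipschitz, and $|\xi|\le\varrho(z)\hat p_z(0,\xi)$.

We first construct a partition of unity $\{\chi_i\}$ on $\mathcal T$, with supports $\mathcal T^i$, such that

$$\operatorname{diam}\mathcal T^i\le\tfrac14\min_{\mathcal T^i}\varrho,\qquad
\sum_i|\chi_i(z)-\chi_i(z')|\le c\,\frac{\mathsf d(z,z')}{\varrho(z)}.\tag{5.5}$$

Let $a(s)=(1-|s|)_+$. For $R\ge1$, the functions

$$a(R^{-1}\log t-j)\prod_{i=1}^qa(e^{-(j+2)R}x_i-k_i),\qquad j\in\mathbb Z,\ k\in\mathbb Z^q,$$

form a partition of unity of bounded multiplicity, with supports of diameter at most $9R$. They are $c/R$-Lipschitz, because two pairs at distance $\mathsf d\le R$ satisfy $|\log(t/s)|\le\mathsf d$ and $|x-y|\le t(e^{\mathsf d}-1)\le te^R\mathsf d/R$. For $R<1$, use indicators of single points. Multiplying the partition for $R=2^l/100$ by $a(\log_2\varrho-l)$, for all $l\in\mathbb Z$, gives (5.5).

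Choose $z_i\in\mathcal T^i$ and $\nu_i$ with $N(0,\nu_i)\le1$ and $\nu_i(z_i)=\varrho(z_i)e_i$, where $|e_i|=1$. On $\mathcal T^i$ we have $\langle\nu_i,e_i\rangle\sim|\nu_i|\sim\varrho(z_i)$. Let $\xi_i(f)$ be given by Lemma 5.2 for $\hat p_{z_i}$.

Suppose $N(f,u)\le1$. Then $|u-\xi_i(f)|\le c\varrho(z_i)$ on $\mathcal T^i$. Hence the function

$$\lambda=\langle u-\xi_i(f),e_i\rangle/\langle\nu_i,e_i\rangle$$

is bounded and $c/\varrho(z_i)$-Lipschitz there. It follows that $u'=u-\xi_i(f)-\lambda\nu_i$ takes values in $e_i^\perp$, is $c$-Lipschitz, and satisfies $\hat p_z(f,\xi_i(f)+u'(z))\le c$.

Apply the induction hypothesis on $e_i^\perp$ to the seminorms $\hat p_z(f,\xi_i(f)+\cdot)$, and add $\xi_i(f)$ to the result. We obtain $u_i:\mathcal T^i\to U$, linear in $f$, with $\operatorname{Lip}(u_i)\le c$ and $\hat p_z(f,u_i(z))\le c$. In particular, $|u_i-u|\le c\varrho$.

Put $u_f=\sum\chi_iu_i$. By convexity, $p_z(f,u_f(z))\le c$. If $\varrho(z')\le\varrho(z)$, the values of $\chi_i(u_i-u)$ at $z$ and $z'$ differ by at most

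$$c\chi_i(z)\,\mathsf d(z,z')+c\varrho(z)|\chi_i(z)-\chi_i(z')|.$$

Summing and using (5.5) gives $\operatorname{Lip}(u_f)\le c$. ∎

The next lemma is where the form of $A$ is used. We write $\partial_e=e\cdot\nabla$.

**Lemma 5.4.** *Let $A\ne0$, fix $x$, and let $H_1,\dots,H_J$ be homogeneous polynomials with degrees in $[1,m-1]$, where $J\le c$. Let $\kappa$ be the maximum of $|A_x(pH_j)|$ over all $j$ and all homogeneous $p$ of degree $m-\deg H_j$ with $|p|\le1$. If $|\kappa'|\le\kappa$, there are $j$ and a homogeneous $p$ of that degree such that*

$$|p|\le c,\qquad A_x(pH_j)=\kappa',\qquad
\kappa|\partial_ep|\le c\max_i|\partial_eH_i|\quad(e\in\mathbb R^q).$$

*Proof.* We may assume $\kappa>0$ and, after a linear change of variables, $A_x=\Delta^k$. Diagonalize the quadratic form $e\mapsto\sum_i\|\partial_eH_i\|_2^2$, where $\|\cdot\|_2$ is the Euclidean norm of the coefficients. Split the resulting orthonormal coordinates as $(y',y'')$, where $y''$ corresponds to the eigenvalues at most $(c_0\kappa)^2$. Then

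$$|H_i-H_i(y',0)|\le cc_0\kappa,\qquad
c_0\kappa|e'|\le c\max_i|\partial_eH_i|.\tag{5.6}$$

For small $c_0$, there are therefore $j$ and a monomial $p_1(y')p_2(y'')$ with

$$|\Delta^k(p_1p_2H_j(y',0))|\ge c\kappa.$$

In particular, there is at least one variable $y'$.

On forms of degree $2k$, the functional $\Delta^k$ equals $2^kk!$ times the standard Gaussian mean. By independence, $p_2$ has even degree $2l$, and the Gaussian mean of $p_1H_j(y',0)$ has modulus at least $c\kappa$. In polar coordinates, inserting the factor $\|y'\|_2^{2l}$ multiplies this mean by a number bounded below.

Hence $p=\|y'\|_2^{2l}p_1(y')$ satisfies $|\Delta^k(pH_j)|\ge c\kappa$, again by (5.6) with $c_0$ small. Since $|\partial_ep|\le c|e'|$, a bounded multiple of $p$ has all the required properties. ∎

Now fix a finite set $\mathcal C\subset\mathbb R^q$. Call a cube $B$ *$K$-good* if there is a linear map $T:X(B)\to X$ of norm at most $K$ that annihilates null functions and satisfies $TF=F$ on $\mathcal C$. Subcubes of a $K$-good cube are $K$-good. A cube containing at most one point of $\mathcal C$ is $2$-good.

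**Lemma 5.5.** *If $B(x,t)$ is $K$-good, with $t\le1\le K$, then $T$ can be chosen with values in $X(B(x,2t))$ and norm at most $cK$.*

*Proof.* Give the image under $J_z$ of the null functions its quotient norm, and lift an Auerbach basis. This yields a space $U$ of null functions, of bounded dimension, such that every null $u$ has a counterpart $u'\in U$ with $J_zu'=J_zu$ and $\|u'\|\le c\|u\|$. Taking $u=TF-F$ and using Proposition 3.1(c), we get

$$\|TF-u'\|+|J_z(TF-u')|_z\le cK\|F\|.$$

By Lemma 5.2, this bound can be achieved with $u'\in U$ linear in $TF$. Use $\theta_{(x,2t)}(TF-u')$ and Proposition 3.1(b). ∎

Let $\mathcal M=\{\alpha:|\alpha|<m\}$, and give $\mathcal B\subseteq\mathcal M$ the weight $\operatorname{wt}\mathcal B=\sum_{\beta\in\mathcal B}(m-|\beta|)$. We say that $z$ has *type $(\omega,b)$* if there are a set $\mathcal B$ of weight at least $\omega$ and null functions $v_\beta\in X(B(x,t))$ with

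$$\|v_\beta\|\le1,\qquad
\big|\det\big(t^{|\gamma|-m}\partial^\gamma v_\beta(x)\big)_{\beta,\gamma\in\mathcal B}\big|\ge b.$$

Every pair has type $(0,1)$, with $\mathcal B=\emptyset$.

**Proposition 5.1.** *For each integer $\omega\ge0$ and each $b>0$, there are $c'\in(0,1]$ and $K\ge2$, independent of $\mathcal C$, such that $B(x,c't)$ is $K$-good whenever $(x,t)$ has type $(\omega,b)$.*

*Proof.* We use downward induction on $\omega$. The assertion is vacuous for $\omega>\operatorname{wt}\mathcal M$. Assume it for $\omega+1$ and every $b$. Constants may now depend on $\omega$ and $b$.

The rescaling $F\mapsto t^{-m}F(x+t\,\cdot)$ preserves our assumptions on $A$. By Proposition 3.1(c) and Lemma 5.5, we may therefore assume that the given pair is $(0,1)$.

**Step 1. Normalization.** Call $\mathcal A\subseteq\mathcal M$ *monotone* if $\alpha\in\mathcal A$ and $\alpha\le\gamma\in\mathcal M$ imply $\gamma\in\mathcal A$. Let $\mathcal A'$ consist of the multi-indices $\beta$ of length $m$ that dominate an element of $\mathcal A$. For each of them, fix a minimal element $\alpha(\beta)\le\beta$ of $\mathcal A$.

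We claim that there are a monotone $\mathcal A$ of weight at least $\omega$, a constant $c_1\in(0,1]$, and null functions $u_\alpha\in X(B(0,1))$ of norm at most $c$, with the following properties for $|x|\le c_1$.

(i) The matrix $(\partial^\gamma u_\alpha(x))_{\alpha,\gamma\in\mathcal A}$ has a bounded inverse. Thus the span of the $u_\alpha$ has a basis $u_\alpha^x$ with $\partial^\gamma u_\alpha^x(x)=\delta_{\alpha\gamma}$ for $\gamma\in\mathcal A$.

(ii) Put $Q_\alpha^x=J_x^{|\alpha|}u_\alpha^x$, let $H_\alpha^x$ be its homogeneous part of degree $|\alpha|$, and set $\Psi_\beta^x(y)=y^{\beta-\alpha(\beta)}H_{\alpha(\beta)}^x(y)$. Then $(\partial^\gamma\Psi_\beta^x)_{\beta,\gamma\in\mathcal A'}$ has a bounded inverse.

The tuples $(J_0^{m-1}v_\beta)$ lie in a compact set on which the determinant is at least $b$ in modulus. Fix a tuple in this set, and let $\mathcal J$ be the ideal it generates in the ring of $(m-1)$-jets. Order the monomials by degree and then lexicographically. Let $\mathcal A$ be the set of exponents of the lowest monomials of nonzero elements of $\mathcal J$. It is monotone, and

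$$\operatorname{wt}\mathcal A=\sum_{j<m}\dim J_0^j\mathcal J\ge\sum_{j<m}\#\{\beta\in\mathcal B:|\beta|\le j\}=\operatorname{wt}\mathcal B.$$

For each $\alpha\in\mathcal A$, choose a combination of the tuple, with polynomial coefficients, whose lowest monomial is $y^\alpha$. At $x=0$, both matrices are then triangular with nonzero diagonal. The same coefficients work uniformly for nearby tuples. Compactness gives the claim at $x=0$, and Hölder continuity gives it for $|x|\le c_1$.

If $0\in\mathcal A$, then $u_0^x(x)=1$, so $\mathcal C$ misses $B(0,c_1)$ and we are done. Assume $0\notin\mathcal A$, and put

$$V=\operatorname{span}\{y^\gamma:|\gamma|\le m,\ \gamma\notin\mathcal A\cup\mathcal A'\}.$$

This space is translation invariant. Define also

$$[F]_z=\inf\{\|\theta_z(F-u)\|:u\in X\text{ null}\},$$

which depends only on $F|_{\mathcal C}$.

**Step 2. The stopping scale.** We show that there is $b'>0$ with the following property. If $|x|\le c_1$ and $z$ does not have type $(\omega+1,b')$, then

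$$|\partial^\gamma u_\alpha^x(x)|\le ct^{|\alpha|-|\gamma|},\qquad\alpha\in\mathcal A,\ \gamma\in\mathcal M,\tag{5.7}$$

$$|P|_z\le c(|P^\top|+[P]_z),\qquad P\in V.\tag{5.8}$$

For null $u$, put $s(u)=(t^{|\gamma|-m}\partial^\gamma u(x))_{\gamma\in\mathcal M}$ and $\nu(u)=\|\theta_z(u-J_x^{m-1}u)\|$. Then $\|\theta_zu\|\le\nu(u)+c|s(u)|$. So, for suitable $b'$, the excluded type would follow from any family of null functions with bounded $\nu$ and $s$ whose vectors $s$ have a minor $\pm1$ on a set heavier than $\mathcal A$.

The functions $\tilde u_\alpha=t^{m-|\alpha|}u_\alpha^x$ satisfy $\nu(\tilde u_\alpha)\le ct\log(2/t)\le c$. Let $\mathbf S$ have rows $s(\tilde u_\alpha)$. Its columns indexed by $\mathcal A$ form the identity. Choose columns $\mathcal B'$ giving a maximal minor. This minor is $O(t^{\operatorname{wt}\mathcal A-\operatorname{wt}\mathcal B'})$.

By Cramer's rule, the entries of $\mathbf S_{\mathcal B'}^{-1}\mathbf S$, which include those of $\mathbf S_{\mathcal B'}^{-1}$, have modulus at most one. If $\mathcal B'$ were heavier than $\mathcal A$, the corresponding combinations of the $\tilde u_\alpha$ would give the excluded type. Hence the maximal minor is bounded. So are all entries of $\mathbf S$, which proves (5.7).

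For (5.8), suppose $|P^\top|\le1$ and $\|\theta_z(P-u)\|\le1$ with $u$ null. Proposition 3.1 gives $|J_x^{m-1}(P-u)|_z\le c$ and $\nu(u)\le c$. Since $P\in V$, the coordinates of $s(u)$ in $\mathcal A$ are bounded. Remove them by subtracting a bounded combination of the $\tilde u_\alpha$, and call the result $u'$. If $|s(u')|\ge1$, adjoining $u'/|s(u')|$ to the $\tilde u_\alpha$ gives the excluded type. Thus $s(u)$ is bounded, and (5.8) follows.

Let $c',K'$ be the constants of the induction hypothesis for $(\omega+1,b')$. Define

$$\tau(x)=\sup\{t\le1:B(x,t)\text{ is }K'\text{-good}\}.$$

This function is $1$-Lipschitz and has a positive lower bound, since $\mathcal C$ is finite. Put $L=20/c'$ and $t_0=c_1/(200L)$. We shall prove that $B(0,t_0)$ is $c$-good. We may assume $\tau(0)\le t_0$, so that $\tau(x)\le t_0+|x|$.

For $|x|\le7t_0$ and $\tau(x)/11\le t\le8t_0$, the pair $(x,Lt)$ does not have the excluded type. In particular, (5.7) holds with $\tau(x)$ in place of $t$. Together with Proposition 3.1, this gives, for such $z=(x,t)$ and every bump $\vartheta$ at $z$,

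$$\begin{aligned}t^{m-|\alpha|}\|\vartheta(u_\alpha^x-Q_\alpha^x)\|&\le ct^{1/2},\\
t^{m-|\alpha|}|Q_\alpha^x-H_\alpha^x(\cdot-x)|_z&\le c\,\tau(x)/t.\end{aligned}\tag{5.9}$$

Let $t_n=2^{-n}t_0$, and put

$$\mathcal T_n=\{(x,t_n):x\in t_n\mathbb Z^q,\ |x|\le6t_0,\ \tau(x)\le10t_n\}.$$

The union $\mathcal T$ of these sets is finite. Write $z^+=(x,8Lt)$.

**Step 3. Linear choice of polynomials.** Let $F\in X(B(0,t_0))$ with $\|F\|\le1$. We seek $P_z\in V$ and $\lambda(z)\in\mathbb R^{\mathcal A'}$, for $z\in\mathcal T$, such that $z\mapsto(P_z^\top,\lambda(z))$ is $c$-Lipschitz and

$$[F-P_z]_{z^+}+\Big|A_x\Big(P_z^\top+\sum_\beta\lambda_\beta(z)\Psi_\beta^x\Big)\Big|+\frac{|P_z^\top|+|\lambda(z)|}{\log(2/t)}\le c.\tag{5.10}$$

We first show that such a choice exists. With $R=(\cdot-x)^{\beta-\alpha(\beta)}Q_{\alpha(\beta)}^x$, put

$$R_\beta^x=R-\sum_{\alpha\in\mathcal A}\partial^\alpha R(x)\,Q_\alpha^x.$$

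Its top part is $\Psi_\beta^x$, and its derivatives indexed by $\mathcal A$ vanish at $x$. By (5.9), $|R|_z\le c$ and $[R_\beta^x]_{z^+}\le ct^{1/2}$.

Let $F^x=F-\sum_{\alpha\in\mathcal A}\partial^\alpha F(x)u_\alpha^x$. By (ii), there is a unique $\lambda(z)$ for which

$$P_z=J_zF^x-\sum_\beta\lambda_\beta(z)R_\beta^x\in V.$$

The coordinates of $(P_z^\top,\lambda(z))$ are combinations of those of $D_zF$ and $D_zu_\alpha$, with coefficients that are bounded and Hölder continuous of order $1/2$ in $x$. Thus they are $O(\log(2/t))$, and Proposition 3.1 gives (5.10).

To compare $(x,t)$ with $(y,s)$, pass through $(x,t')$ and $(y,t')$, where $t'=\min(1,|x-y|+\max(t,s))$. The vertical changes are $O(1+\mathsf d)$. The horizontal change is $O(1+\sqrt{t'}\log(2/t'))$. Since $\mathcal T$ is separated, this proves the Lipschitz bound.

Now apply Lemma 5.3 with $Y=\mathbb R^{\mathcal C}$ to the unknowns $(P_z^\top,\lambda(z))$. Take for $p_z$ the left side of (5.10), minimized over the lower order terms of $P_z\in V$. Then choose those terms by Lemma 5.2. From now on, $P_z$ and $\lambda(z)$ denote this new choice. It is linear in $F|_{\mathcal C}$ and satisfies the same estimates.

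Suppose $z=(x,t)$ and $z'=(y,s)$ in $\mathcal T$ satisfy $t/2\le s\le2t$ and $|x-y|\le10t$. Both $\theta_{z^+}$ and $\theta_{z'^+}$ equal $1$ on $B(x,Lt)$, so $[P_z-P_{z'}]_{(x,Lt)}\le c$. By (5.8),

$$|P_z-P_{z'}|_z\le c.\tag{5.11}$$

In the same way, $|P_z|_z\le c$ for $z\in\mathcal T_0$.

**Step 4. Gluing.** For each $n$, choose a partition of unity $\{\pi_z\}$ on $\mathbb R^q$ by bumps supported in $B(x,t_n)$, $x\in t_n\mathbb Z^q$. Let $\chi_0=1$. For $n\ge1$, let $\chi_n$ be regular at scale $t_n$, equal to $1$ where $\tau\le t_n$ and to $0$ where $\tau\ge3t_n$. For a family $(a_z)$ of numbers or polynomials, put

$$\Gamma_n(a)=\chi_n\Big(\sum_{z\in\mathcal T_n}\pi_za_z-\sum_{z\in\mathcal T_{n-1}}\pi_za_z\Big),\qquad\mathcal T_{-1}=\emptyset.$$

On $B(0,5t_0)\cap\operatorname{supp}\chi_n$, every nonvanishing $\pi_z$ of these two levels has $z\in\mathcal T$. By Step 3, $t_n^{-m}\Gamma_n(P)$ and $\Gamma_n(\lambda_\beta)$ are therefore regular at scale $t_n$ on $B(0,5t_0)$. Set $G=\sum_n\Gamma_n(P)$ and $\zeta=\theta_{(0,2t_0)}$. By (3.3), $\|\zeta G\|_\Lambda\le c$.

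For $|y|\le2t_0$, let $n$ be largest with $t_n\ge2\tau(y)$, or $0$ if there is none. Then $t_n\sim\tau(y)$. Choose $z(y)\in\mathcal T_n$ with $\pi_{z(y)}(y)\ne0$. On $B(y,\tau(y)/2)$, the sum defining $G$ telescopes up to level $n$, and its terms of level at least $n+5$ vanish. By (5.11),

$$\tau(y)^{-m}(G-P_{z(y)})\text{ is regular at scale }\tau(y)\text{ on }B(y,\tau(y)/2).\tag{5.12}$$

Similarly, $\sum_n\Gamma_n(\lambda_\beta)(y)=\lambda_\beta(z(y))+O(1)$. The functions $\kappa_\beta(y)=A_y\Psi_\beta^y$ are bounded and Hölder continuous of order $1/2$. Hence (5.10) and (5.12) give

$$A(\zeta G)=-\zeta\sum_{\beta,n}\kappa_\beta\,\Gamma_n(\lambda_\beta)+O(1).\tag{5.13}$$

**Step 5. Cancelling the drift.** If $A=0$, put $v=0$ and go to Step 6. Otherwise, fix $z=(x,t)\in\mathcal T$ and $\beta\in\mathcal A'$. Let $y_0$ minimize $\tau$ on the closure of $B(x,t)$, and write $H_\alpha=H_\alpha^{y_0}$. For $y\in B(x,t)$, put

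$$e=(y-y_0)/t,\qquad\varepsilon=t^{1/2}+\tau(y)/t.$$

We claim that

$$|\partial_eH_\alpha|\le c\varepsilon\quad\text{for every minimal }\alpha\in\mathcal A.\tag{5.14}$$

By (5.9) at $y_0$, we have $t^{|\gamma|-|\alpha|}\partial^\gamma u_\alpha^{y_0}(y)=\partial^\gamma H_\alpha(e)+O(\varepsilon)$ for $\gamma\in\mathcal M$. Minimality of $\alpha$ and monotonicity of $\mathcal A$ give $\partial^{\alpha'}H_\alpha\equiv\delta_{\alpha\alpha'}$ for $\alpha'\in\mathcal A$. Differentiating the identity $u_\alpha^{y_0}=\sum_{\alpha'}\partial^{\alpha'}u_\alpha^{y_0}(y)\,u_{\alpha'}^y$ at $y$, we find

$$\partial^\gamma H_\alpha(e)=\sum_{\alpha'}\big(\delta_{\alpha\alpha'}+O(\varepsilon)\big)\,t^{|\gamma|-|\alpha'|}\partial^\gamma u_{\alpha'}^y(y)+O(\varepsilon).$$

Take $|\gamma|=|\alpha|-1$. By (5.7), the scaled derivatives on the right are bounded, and the one with $\alpha'=\alpha$ is $O(\tau(y)/t)$. The left side equals $\partial^\gamma\partial_eH_\alpha$. This proves (5.14).

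Apply Lemma 5.4 at $y_0$ to the $H_\alpha$ with $\alpha$ minimal, taking $\kappa'=\kappa_\beta(y_0)$. It gives $\alpha$ and $p$, independent of $y$ and $F$, with $\kappa|\partial_ep|\le c\varepsilon$. Define the null function

$$\psi_{z,\beta}=p(\cdot-y_0)\,u_\alpha^{y_0}.$$

Let $\vartheta$ be a bump supported in $B(x,t)$. By (5.9) and (5.14), for almost every $y\in B(x,t)$,

$$A(\vartheta\psi_{z,\beta})(y)=A_{y_0}\big[\vartheta(y+t\xi)\,p(\xi+e)\,H_\alpha(\xi)\big]_{\xi=0}+O(\varepsilon),$$

where $A_{y_0}$ acts in $\xi$. Only the Taylor term of degree $m-|\alpha|$ of $\vartheta(y+t\xi)p(\xi+e)$ contributes. That term is $\vartheta(y)p+O(|\partial_ep|)$. By the definition of $\kappa$, its error contributes $O(\kappa|\partial_ep|)$. Consequently,

$$A(\vartheta\psi_{z,\beta})(y)=\vartheta(y)\kappa_\beta(y)+O(t^{1/2}+\tau(y)/t).\tag{5.15}$$

Set

$$v=\zeta\sum_{\beta,n}\Gamma_n(\lambda_\beta)\sum_{z\in\mathcal T_n}\pi_z\psi_{z,\beta}.$$

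This function is null and linear in $F|_{\mathcal C}$. By (5.9), its part of level $n$ is $t_n^m$ times a function regular at scale $t_n$, plus a function of norm $O(t_n^{1/2})$. Thus $\|v\|_\Lambda\le c$.

Only levels with $\tau(y)\le11t_n$ contribute at a point $y$, each with boundedly many terms. The errors in (5.15) therefore have a bounded sum. The main terms cancel those of (5.13), and so $\|\zeta G+v\|\le c$.

**Step 6. Interpolation.** Since $\tau$ is Lipschitz, there is a Whitney partition of unity $\{\vartheta_j\}$ on $B(0,2t_0)$ by bumps supported in cubes $B_j=B(y_j,\tau(y_j)/8)$, with $|y_j|\le2t_0$, whose doubles have bounded overlap. Each $B_j$ is $K'$-good. Let $T_j$ be the operator of Lemma 5.5, and define

$$TF=\zeta G+v+\sum_jT_j\big(\vartheta_j(F-\zeta G)\big).$$

This is linear in $F|_{\mathcal C}$ and equals $F$ on $\mathcal C$. With $z=z(y_j)$,

$$\vartheta_j(F-\zeta G)=\vartheta_j\zeta(F-P_z)+\vartheta_j\zeta(P_z-G).$$

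By (5.10) and (5.12), this agrees on $\mathcal C$ with an element of $X(B_j)$ of norm at most $c$. Since $T_j$ annihilates null functions, Proposition 3.1(d) gives $\|TF\|\le c$. ∎

*Proof of Theorem 4.1.* First let $r=2k$. In a chart, $\mathcal D$ equals $\pm A$ plus terms of lower order, where $(g^{ij})$ is the inverse metric, suitably extended to $\mathbb R^q$. By (3.2), the norms of $W^r$ and $X$ are equivalent for functions supported in a fixed compact subset of the chart. Multiplication by smooth cutoffs is bounded in both spaces.

Proposition 5.1 with $\omega=0$ shows that all cubes of a fixed small size are $K$-good. A fixed partition of unity and Lemma 5.5 now give $T$.

If $r$ is odd, the same argument with $A=0$ gives a linear extension operator $T_0$ with $\|T_0f\|_\Lambda\le c\|f\|_{\mathcal C}$. If $r$ is not an integer, Theorem 3.1 gives such an operator. In both cases, $T=\mathcal RT_0$ works by Theorem 4.3.

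For a closed set, take increasing finite subsets with dense union, and pass to the limit of their operators along a free ultrafilter. The unit ball of $W^r$ is compact in $C(\mathbb X)$, so the limit is a linear extension operator with the same bound. ∎

*Proof of Theorem 4.2.* Interpolating by disjoint bumps and using (3.2), we get $\|f\|_{\mathcal C}\le c\eta^{-r}\max_{\mathcal C}|f|$. Hence the map $\mathsf Bf=(\sigma_NTf)|_{\mathcal C}$ satisfies

$$\|f-\mathsf Bf\|_{\mathcal C}\le c(N\eta)^{-r}\|f\|_{\mathcal C}.$$

For $N=c_2/\eta$ with $c_2$ large, $T'=\sigma_NT\mathsf B^{-1}$ is thus a uniformly bounded extension operator into $\Pi_N$.

Let $\mathsf Vf$ be the nearest neighbor extension of $f|_{\mathcal C}$, and let $n=c_1/\delta$. For small $c_1$, Bernstein's inequality shows that $\mathsf K=\sigma_{2n}(I-\mathsf V)$ has norm at most $1/2$ on $\Pi_{2n}$. Then $\mathsf Q=(I-\mathsf K)^{-1}\sigma_{2n}\mathsf V$ is bounded in the uniform norm and reproduces $\Pi_n$. Therefore,

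$$\|\mathsf Qf\|_W\le\|\sigma_nf\|_W+c(1+n)^r\|f-\sigma_nf\|_\infty\le c\|f\|_W.$$

Following the blending idea of [4], put $\mathcal If=\mathsf Qf+T'((f-\mathsf Qf)|_{\mathcal C})$. Since $\eta\le2\delta$, we may assume $N\ge2n$, so $\mathcal If\in\Pi_N$. This operator interpolates, depends only on $f|_{\mathcal C}$, is bounded on $W^r$, and reproduces $\Pi_n$. Hence $\|f-\mathcal If\|_W\le cE_n(\mathcal Df)$. Lemma 5.1 gives the uniform error bound. ∎

*Proof of Theorem 4.4.* In this proof only, write $\|u\|=\|\mathcal Lu\|_\infty$. The operator $\mathcal L$ is invertible, and its symbol estimates give $\|u\|_{\Lambda^m}\le c\|u\|$, with $m=2$ in (a) and $m=4$ in (b).

Suppose a uniform bound holds for finite sets. The limiting argument for Theorem 4.1 then gives, for every closed $\mathcal C$, a projection $\mathsf P$ onto the null functions of norm at most $K$, with $K$ independent of $\mathcal C$. We contradict this by the classical device of averaging over signs.

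(a) By Poisson summation, the kernel of $\mathcal L$ near the diagonal, but off it, is $\mathsf k(x-y)+O(1)$, where

$$\mathsf k(x)=\epsilon\operatorname{Re}(c_*|x|^{-3-i}),\qquad
c_*=\frac{2^{2+i}\Gamma((3+i)/2)}{\sqrt\pi\,\Gamma(-1-i/2)}\ne0.$$

Choose $x_\pm\in(0,1/2)$ with $\mathsf k(x_\pm)=\pm1$. Let $\lambda$ be a small integer power of $e^{-2\pi}$, so that $\mathsf k(\lambda x)=\lambda^{-3}\mathsf k(x)$. Constants below are independent of $\lambda$ and $n$.

For a word of signs $s=(s_0,\dots,s_{j-1})$, put

$$y_s=\sum_{l<j}\lambda^lx_{s_l},\qquad I_s=B(y_s,\lambda^{j+1}),\qquad I_s^*=B(y_s,c_0\lambda^j).$$

For a small fixed $c_0$ and all small $\lambda$, the intervals $I_s^*$ are disjoint. Let $\mathcal C$ be the complement of the $I_s$ with words of length $j<n$. A null function $u$ vanishes next to $I_s$, so $|u|\le c\lambda^{2(j+1)}\|u\|$ on $I_s$ by Proposition 3.1(b). Thus the functionals

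$$a_s(u)=\lambda^{-3(j+1)}\int_{I_s}u$$

are uniformly bounded on null functions.

Let $s$ have length $n$, and write $s|j$ for its first $j$ letters. The function $u$ vanishes near $y_s$, so $\mathcal Lu$ is continuous there and is given by the kernel. The interval $I_{s|j}$ contributes $\lambda^3s_ja_{s|j}(u)+O(\lambda^4\|u\|)$ to the integral against $\mathsf k$. The intervals whose words first differ from $s$ at a given position contribute $O(\lambda^6\|u\|)$ together. Consequently,

$$\Big|\sum_{j<n}s_ja_{s|j}(u)\Big|\le c(\lambda^{-3}+n\lambda)\|u\|.\tag{5.16}$$

For each word $s$ of length less than $n$, choose a rescaled bump $u_s$ in $I_s$ with $a_s(u_s)=1$ and $\|u_s\|\le c$. Outside $I_s^*$, we have $|\mathcal Lu_s|\le c\lambda^3$. Put

$$w_s=\mathsf P\mathcal L^{-1}(1_{I_s^*}\mathcal Lu_s).$$

Then $\|w_s-u_s\|\le cK\lambda^3$, so $a_s(w_s)\ge1/2$ for small $\lambda$.

For $s$ of length $n$, disjointness shows that $u=\sum_{l<n}s_lw_{s|l}$ has norm at most $cK$. Insert it into (5.16) and average over $s$. Terms with $l\ne j$ have mean zero, because $s_{\max(l,j)}$ is independent of the other factors. We obtain

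$$n/2\le cK(\lambda^{-3}+n\lambda).$$

This is false if $\lambda$ is small and $n$ is then taken large.

(b) Write $x=(x',x_3)$, and let

$$H(x')=\operatorname{Re}\big(e^{i\omega}(x_1+ix_2)^3\big),\qquad
\mathcal C=\{x:H(x')=0,\ |x'|\le1\}.$$

Choose $\omega$ so that $\kappa=24\epsilon\cos\omega$ is small and positive. Constants below are independent of $\omega$. With $\mathcal L_0=\mathcal L-I$, direct calculation gives

$$\mathcal L_0(x_3H)=\kappa,\qquad\mathcal L_0(x_1H)=\mathcal L_0(x_2H)=0,\qquad H(\partial)H=24.$$

For null $u$, let $b_u(s)=\frac1{24}H(\partial)u(0,0,s)$. Then $\|b_u\|_{\Lambda^1}\le c\|u\|$. We claim that

$$\|b_u'\|_\infty\le c\|u\|/\kappa.\tag{5.17}$$

Let $\|u\|=1$ and $z=((0,0,s),t)$. By Proposition 3.1(b), $J_zu=O(t^4)$ on the part of $\mathcal C$ within distance $t$ of $(0,0,s)$. Restricting to lines through this point shows that $D_zu$ is bounded on $\{H=0\}\cap B(0,1)$.

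A quartic form vanishing on these three planes is divisible by $H$. By finite dimensionality and rotation invariance,

$$D_zu=(a_1y_1+a_2y_2+a_3y_3)H+O(1).$$

Since $\mathcal L_0D_zu=(\mathcal L_0u)*\varphi_t(0,0,s)=O(1)$, we get $|a_3|\le c/\kappa$. Hence $|\partial_3H(\partial)(u*\varphi_t)(0,0,s)|\le c/\kappa$. Letting $t\to0$ proves (5.17).

With $\theta$ now a cutoff in two variables, consider the null functions

$$u_j=2^{-j}\sin(2^jx_3)\,H(x')\,\theta(2^jx'),\qquad j\ge1.$$

They satisfy $b_{u_j}'(s)=\cos(2^js)$ and

$$\mathcal Lu_j=\kappa\cos(2^jx_3)\theta(2^jx')+g_j,\qquad
|g_j|\le c2^j|x'|\,1_{\{|x'|\le2^{-j}\}}.$$

Put $w_j=\mathsf P\mathcal L^{-1}g_j$. Then $\|w_j-u_j\|\le cK\kappa$. Since $\sum_j|g_j|\le c$, every finite sum $\sum\pm w_j$ has norm at most $cK$. By (5.17), $\sum_j|b_{w_j}'|\le cK/\kappa$ almost everywhere.

On the other hand, the Fourier coefficients of $b'$ are $O(\|b\|_{\Lambda^1})$. So, for sufficiently small $\kappa$,

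$$\int_0^{2\pi}|b_{w_j}'(s)|\,ds\ge\Big|\int_0^{2\pi}b_{w_j}'(s)\cos(2^js)\,ds\Big|\ge\pi-cK\kappa\ge1$$

for every $j$. Summing over $j$ gives a contradiction. ∎
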